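# Time Headway Limits for Multiple-Predecessor Platoons under Bursty V2V Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Listening to several predecessors lets the vehicles of a platoon travel closer together. Under bursty packet loss, the time headway $h$ of such a platoon has been selected from an approximate, averaged model. This paper gives limits for the random platoon itself. We assume linear vehicles whose actuation lag or delay has mean at most $\tau$, and stationary losses that are independent between receivers.

In the first part, we study a three-gain law that follows one predecessor at a time, $\kappa$ places ahead, using data of age $A$ that lack the acceleration with probability $p$. Suppose that $h\,\mathbb E\kappa>\tau(1+\sqrt p)+\mathbb EA$, that $\mathbb EA^4<\infty$, and that $\kappa=1$ has positive probability. For suitable gains, the mean-square peak spacing errors of a homogeneous platoon are then bounded independently of its length and of the burst statistics.

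In the second part, we prove two matching lower bounds. Without packet storage, following the farthest vehicle heard attains $\tau(1+\sqrt p)/\mathbb E\kappa$. Below this value, no memoryless linear law with fixed feedback on its own state meets the mean-square form of the usual frequency-domain criterion. With stored data that always include the acceleration, the limit is the root of $\mathbb E\max_k(kh-A_k)=\tau$, where $A_k$ is the age of the newest data on the $k$-th predecessor. Below this root, if vehicles transmit only their own motion, no causal controller is string stable for all such actuators in traffic that also contains ideal followers.

## I. Introduction

A platoon improves throughput only if its vehicles can follow closely without amplifying disturbances. Adaptive Cruise Control (ACC) relies on radar alone. Cooperative ACC (CACC) adds the acceleration of the preceding vehicle, received over a Vehicle-to-Vehicle (V2V) link. CACC+ uses information from two or more predecessors.

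We model the $i^{th}$ vehicle by

$$\ddot x_i=a_i,\qquad a_i(t)=\int_{[0,\infty)} u_i(t-\theta)\,g_i(d\theta). \tag{1}$$

The actuator $g_i$ is an unknown probability measure with mean at most $\tau$. First-order lags, dead times and their cascades are included. With $v_i=\dot x_i$, standstill distance $d$ and time headway $h>0$, the spacing error is

$$e_i=x_i-x_{i-1}+d+hv_i. \tag{2}$$

For perfect links, the headway limits of the standard three-gain laws are well understood. ACC needs $h\ge2\tau$ [2]. Darbha, Konduri and Pagilla [3] obtained $4\tau/((1+r)(1+rK_a))$ for $r$ predecessors and acceleration gain $K_a<1/r$; see also [4]. Ma, Pagilla and Darbha extended this to constant communication delays [5] and to actuation dead time [6], where packet drops are left for future work.

Vegamoor, Rathinam and Darbha [1] considered Gilbert burst-noise channels [7] with reception rate $\gamma$. For CACC, they obtained the limit $2\tau/(1+\gamma K_a)$ for the mean trajectory. For CACC+, a lost packet also switches the vehicle's own feedback loop. They found no exact deterministic equivalent and proposed an approximation. They also asked about longer lookup ranges, about whether disabling a link can lower the headway, and about the loss of on-board measurements.

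Other stochastic studies treat single-predecessor platoons [8]–[12], or multiple predecessors with random drops or switching gains [13], [14]. We are not aware of a sharp headway limit for several predecessors under bursty loss, even in a restricted class of laws.

Our approach is to let the channel decide *which* vehicle is followed, while the feedback on the vehicle's own state stays fixed. The energy passed from vehicle to vehicle then depends only on the law of the channel at a single instant. For stationary losses that are independent between receivers, the three main contributions are:

- An explicit headway condition, for any number of predecessors, under which the mean-square peak spacing errors of a homogeneous platoon are bounded uniformly in its length and in the burst statistics (Theorem 1).
- The exact minimum headway for memoryless linear laws with fixed feedback on their own state, under the mean-square form of the criterion in [1], [3] (Theorem 2).
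- The exact minimum headway over all causal controllers, when dead time is an admissible actuator, the data contain the sender's full state and nothing else, and the platoon may contain ideal followers (Theorem 3).

## II. Lossy Multiple-Predecessor Lookup Scheme

### A. Channel Model

The vehicles are numbered $1-r,\dots,N$. The first $r$ form the *head*. They lack a full set of predecessors, so we let them move in any prescribed way. A random head, independent of the later links, is covered by conditioning.

A *record* contains the position and velocity of one predecessor at one time, and possibly its acceleration. It may come from the radar or from a packet. At time $t$, vehicle $i\ge1$ selects one record, described by $\sigma_i(t)=(\kappa,A,\chi)$. The record concerns vehicle $i-\kappa$ at time $t-A$, where $1\le\kappa\le r$ and $A\ge0$. The flag $\chi$ is $1$ if it contains the acceleration and $0$ otherwise.

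**Assumption 1.** The $\sigma_i(\cdot)$ are independent, measurable, stationary processes that do not depend on the vehicles' motion. They share a one-time law $\sigma=(\kappa,A,\chi)$ with $\mathbb EA^4<\infty$ and $\mathbb P(\kappa=1)>0$.

No assumption is made on correlation in time, or between the links of one receiver. The platoon is *homogeneous* if the $g_i$ are equal and the processes $\sigma_i(\cdot)$ are identically distributed. We write

$$S=\kappa h-A,\qquad \bar S=\mathbb ES,\qquad p=\mathbb P(\chi=0),\qquad q=1-p.$$

### B. Control Law

The proposed law is

$$\begin{aligned}u_i={}&K_a\chi\,a_{i-\kappa}(t-A)-K_v\big(v_i-v_{i-\kappa}(t-A)\big)\\&-K_p\big(x_i-x_{i-\kappa}(t-A)+\kappa d+S\,v_{i-\kappa}(t-A)\big).\end{aligned}\tag{3}$$

Cruising at any speed with zero spacing errors is an equilibrium, whichever record is selected. For $\kappa\equiv1$ and $A\equiv0$, (3) is the lossy CACC law of [1] with velocity gain $K_v-K_ph$.

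The platoon cruises for $t\le0$. From now on, all variables are deviations from that cruise. Then $u_i=y_i-K_vv_i-K_px_i$, where

$$y_i(t)=K_a\chi\,a_{i-\kappa}(t-A)+(K_v-K_pS)\,v_{i-\kappa}(t-A)+K_p\,x_{i-\kappa}(t-A).\tag{4}$$

For a fixed $\sigma$, this is the filter $e^{-sA}N_\sigma(s)$ applied to $x_{i-\kappa}$, with

$$N_\sigma(s)=K_a\chi s^2+(K_v-K_pS)s+K_p.$$

Let $G_i$ be the Laplace transform of $g_i$ and put $\Delta_i=s^2+G_i\,(K_vs+K_p)$. Then

$$x_i=\frac{G_i}{\Delta_i}\,y_i,\qquad u_i=\frac{s^2}{\Delta_i}\,y_i.\tag{5}$$

### C. String Stability

Write $\|\cdot\|$ for the $L_2$ norm in time and a hat for the unitary Fourier transform. The size of the maneuver is

$$\mathcal E=\sum_{l\in\text{head}}\big(\|a_l\|^2+\|e_l\|^2\big),\qquad e_{1-r}:=0.$$

This is finite for a braking maneuver with a permanent change of speed.

An *ideal follower* repeats the motion of its predecessor after a delay $h$, as in Newell's model [15]. The *$\ell$-diluted platoon* has $\ell$ ideal followers behind every vehicle, including those of the head. Ideal followers transmit like any other vehicle, and those within the head count toward $\mathcal E$. Each controlled vehicle still listens to its $r$ nearest predecessors.

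**Definition.** A controller is *string stable* if, for every common actuator $g$, there is an $M$ such that $\mathbb E\|e_i\|_\infty^2\le M\mathcal E$ for all $i\ge1$, all $N$ and all head motions. It is *string stable in mixed traffic* if this holds in every $\ell$-diluted platoon, with $M$ allowed to depend on $\ell$.

This is a mean-square version of the peak bound in [1]. The mixed-traffic requirement prevents a controller from relying on predecessors that react earlier than the spacing policy asks.

We record three consequences of (2). First,

$$(1+hs)(v_i-v_{i-1})=s\,e_i-h\,a_{i-1},\tag{6}$$

so $\|v_i-v_{i-1}\|\le\|e_i\|/h+h\|a_{i-1}\|$. Second, since $\dot e_i=v_i-v_{i-1}+ha_i$,

$$\|e_i\|_\infty^2\le\|e_i\|\,\|\dot e_i\|\le C\big(\|e_i\|^2+\|a_i\|^2+\|a_{i-1}\|^2\big).\tag{7}$$

Third, $x_i=\Pi(x_{i-1}+e_i)$, where $\Pi=(1+hs)^{-1}$ is convolution with a probability density of mean $h$. Hence

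$$|x_N(t)-\Pi^Nx_0(t)|\le\sum_{i=1}^N\|e_i\|_\infty.\tag{8}$$

## III. Maximum Spacing Errors in a Lossy String

**Theorem 1.** *Suppose that Assumption 1 holds and*

$$h\,\mathbb E\kappa>\tau(1+\sqrt p)+\mathbb EA.\tag{9}$$

*Then there are positive gains such that*

$$\begin{gathered}c_1:=1-qK_a^2-2\tau K_v>0,\qquad c_2:=2K_v\bar S-2(1-qK_a)-K_p\mathbb ES^2>0,\\ \tau^2K_p<c_1c_2,\qquad 2K_p+\tau^2K_p^2<K_v^2.\end{gathered}\tag{10}$$

*For any such gains there is an $M$, depending only on $r,h,\tau$, the gains and the one-time law $\sigma$, for which law (3) has the following properties.*

*(a) In a homogeneous platoon, $\mathbb E\|e_i\|_\infty^2\le M\mathcal E$ for all $i\ge1$. The same holds in its $\ell$-dilution, with $M$ also depending on $\ell$.*

*(b) Even if the actuators and burst statistics differ between vehicles,*

$$\sum_{i=1}^N\mathbb E\|e_i\|_\infty^2\le M\Big(\mathcal E+\sum_{l\in\text{head}}\|v_l\|^2\Big)\quad\text{for every }N.$$

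Throughout this section and the Appendix, $C,c,\varepsilon$ are positive constants with the same dependence as $M$.

We use the following *freezing identity*. Let $F(\sigma,t)\ge0$ be a random function independent of $\sigma_i(\cdot)$. By Tonelli's theorem,

$$\mathbb E\int F(\sigma_i(t),t)\,dt=\mathbb E\int F(\sigma,t)\,dt,\tag{11}$$

where $\sigma$ is a single independent sample. It applies to the motion of the vehicles ahead of $i$, which is independent of $\sigma_i(\cdot)$.

**Lemma 1.** *Under (10), $|\Delta_i(s)|\ge c(1+|s|^2)$ for $\operatorname{Re}s\ge0$. At $s=j\omega$,*

$$|\Delta_i|^2-|G_i|^2\,\mathbb E|N_\sigma|^2\ge\varepsilon\big(\omega^4+\omega^2|G_i|^2\big).\tag{12}$$

*Proof.* Drop the index. For $\operatorname{Re}s\ge0$ we have $|G|\le1$ and $|1-G|\le\tau|s|$. Also,

$$\Delta=(s^2+K_vs+K_p)-(1-G)(K_vs+K_p).$$

The stable function $\tau s(K_vs+K_p)/(s^2+K_vs+K_p)$ has squared modulus

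$$\frac{\tau^2K_v^2\omega^4+\tau^2K_p^2\omega^2}{\omega^4+(K_v^2-2K_p)\omega^2+K_p^2}$$

on the imaginary axis. By (10), this is at most a constant less than one. The maximum principle gives the first claim.

Next, as in [6], $\operatorname{Re}(j\omega G)=\omega\int\sin(\omega\theta)\,g(d\theta)\le\tau\omega^2$. Moreover, $\operatorname{Re}G\le|G|^2+\tau|\omega||G|$. Substitute these bounds into

$$|\Delta|^2=\omega^4-2\omega^2\operatorname{Re}\big[G(K_p+j\omega K_v)\big]+|G|^2(K_p^2+K_v^2\omega^2),$$

and use

$$\mathbb E|N_\sigma|^2=K_p^2+\big(\mathbb E(K_v-K_pS)^2-2qK_aK_p\big)\omega^2+qK_a^2\omega^4.$$

The left side of (12) is then at least

$$\omega^2\big(c_1\omega^2-2\tau K_p|\omega||G|+K_pc_2|G|^2\big).$$

The bracket is positive definite in $(|\omega|,|G|)$ because $\tau^2K_p<c_1c_2$. ∎

Define the state

$$z_i=(a_{i-1},\dots,a_{i-r},e_{i-1},\dots,e_{i-r}),\qquad\bar z_i=\mathbb Ez_i,$$

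so that $\|z_1\|^2=\mathcal E$. The next two lemmas assume (10) and are proved in the Appendix.

**Lemma 2.** *Suppose the vehicles ahead of vehicle $m$ do not deviate, $y_m=f\in L_2(\mathbb R)$, and the later vehicles obey (4) and (5). Then*

$$\sum_{i\ge m}\mathbb E\big(\|a_i\|^2+\|e_i\|^2\big)\le C\|f\|^2.$$

**Lemma 3.** *For almost every $\omega$,*

$$\sup_i|\hat{\bar z}_i|\le C|\hat z_1|,\qquad\sum_i|\hat{\bar z}_i|^2\le C\Big(|\hat z_1|^2+\sum_{l\in\text{head}}|\hat v_l|^2\Big).$$

*Proof of Theorem 1.*

*Step 1: the gains.* Take $K_a=\tau/\bar S<1$. The interval

$$\frac{1-qK_a}{\bar S}<K_v<\frac{1-qK_a^2}{2\tau}$$

is nonempty exactly when $(\bar S/\tau-1)^2>p$, which follows from (9). Choose $K_v$ in it. Then (10) holds for all small $K_p>0$.

*Step 2: a recursion for the state.* Put $\beta=K_v-K_ph$. Taylor's formula and (2) turn (4) into $y_i=K_px_{i-1}+\beta v_{i-1}+\mathcal R_iz_i$, where

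$$\begin{aligned}(\mathcal R_iz_i)(t)={}&K_a\chi\,a_{i-\kappa}(t-A)-\int_0^A(K_v-K_p\kappa h+K_p\theta)\,a_{i-\kappa}(t-\theta)\,d\theta\\&-K_p\sum_{l=1}^{\kappa-1}e_{i-l}+K_ph\sum_{l=1}^{\kappa-1}(v_{i-l}-v_{i-\kappa})+\beta(v_{i-\kappa}-v_{i-1}).\end{aligned}\tag{13}$$

Here the velocity differences are expressed through $z_i$ by (6).

For a fixed $\sigma$, (13) is a time-invariant filter of $z_i$ with gain at most $C(1+A^2)$. By (11), $\mathbb E\|\mathcal R_iz\|^2\le C\|z\|^2$ for every $z\in L_2$. The mean $\bar{\mathcal R}=\mathbb E\mathcal R_i$ is a bounded time-invariant filter.

From (5),

$$\begin{aligned}a_i&=\frac{G_i}{\Delta_i}\big[s^2\mathcal R_iz_i+(K_p+\beta s)\,a_{i-1}\big],\\ e_i&=\frac1{\Delta_i}\big[(1+hs)G_i\mathcal R_iz_i+(h\beta G_i-1)\,a_{i-1}\big].\end{aligned}\tag{14}$$

Thus $z_{i+1}=T_iz_i$ with $T_i=F_i+B_i\mathcal R_i$. By Lemma 1, $F_i$ and $B_i$ are uniformly bounded deterministic filters. By independence, $\bar z_{i+1}=(F_i+B_i\bar{\mathcal R})\bar z_i$.

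*Step 3: an orthogonal expansion.* Put $\xi_m=(\mathcal R_m-\bar{\mathcal R})\bar z_m$. Subtracting the two recursions gives

$$z_{n+1}=\bar z_{n+1}+\sum_{m=1}^nT_n\cdots T_{m+1}B_m\xi_m.\tag{15}$$

This is a martingale expansion of the kind used for the random average process [16]. The $m^{th}$ term has mean zero given $\sigma_{m+1},\dots,\sigma_n$, and all later terms depend only on those processes. So the terms of (15) are orthogonal in mean square.

Given $\sigma_m$, the $m^{th}$ term is the state of the platoon in Lemma 2 with $f=\xi_m$. Therefore

$$\sum_{n\ge m}\mathbb E\|T_n\cdots T_{m+1}B_m\xi_m\|^2\le C\,\mathbb E\|\xi_m\|^2\le C\|\bar z_m\|^2.$$

Summing over $m$ gives $\sum_n\mathbb E\|z_n\|^2\le C\sum_n\|\bar z_n\|^2$. Lemma 3 and (7) now prove (b).

*Step 4: the homogeneous platoon.* For arbitrary $z\in L_2(\mathbb R;\mathbb R^{2r})$ and $n\ge0$, let

$$Q_n(z)=\mathbb E\|T_{n+1}\cdots T_2B_1(\mathcal R_1-\bar{\mathcal R})z\|^2.$$

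By Lemma 2, $\sum_nQ_n(z)\le C\|z\|^2$. By stationarity, each quadratic form $Q_n$ is invariant under time shifts. It is therefore given by a Fourier multiplier:

$$Q_n(z)=\int\hat z^*\Psi_n\hat z\,d\omega,\qquad\Psi_n(\omega)\succeq0,\qquad\sum_n\Psi_n(\omega)\preceq CI\ \text{ a.e.}$$

By homogeneity, the $m^{th}$ term of (15) has mean square $Q_{n-m}(\bar z_m)$. Lemma 3 then gives

$$\mathbb E\|z_{n+1}\|^2\le\|\bar z_{n+1}\|^2+\int\sum_{m=1}^n\operatorname{tr}\Psi_{n-m}\,|\hat{\bar z}_m|^2\,d\omega\le C\mathcal E.$$

With (7), this proves (a) for $\ell=0$.

*Step 5: dilution.* Let $X_n$ be the positions of the original vehicles. Put

$$h'=(\ell+1)h,\qquad\kappa'=\Big\lceil\frac{\kappa}{\ell+1}\Big\rceil,\qquad A'=A+\kappa'h'-\kappa h.$$

The record selected by vehicle $X_n$ is a record of $X_{n-\kappa'}$ of age $A'$, and $\kappa'h'-A'=S$. So the $X_n$ obey (4) and (5) with headway $h'$, the same gains and the same $(S,\chi)$. Assumption 1 still holds, and Step 4 applies to this reduced string.

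It remains to compare errors. An ideal follower of a vehicle with acceleration $a$ has error $-\int_0^h\theta\,a(t-\theta)\,d\theta$. The reduced error $X_n-X_{n-1}+h'\dot X_n$ differs from the sum of the $\ell+1$ physical errors in its block by

$$h\sum_{l=1}^{\ell}\big(\dot X_n(t)-\dot X_{n-1}(t-lh)\big).$$

By (6), applied to either string, this difference is controlled in $L_2$ by the errors and accelerations of that string in the block. Hence the reduced head has size at most $C\mathcal E$, and the physical errors have mean square at most $C\mathcal E$. Inequality (7) finishes the proof. ∎

**Remark.** Part (b) applies when the head returns to its cruising speed. By Markov's inequality, the probability that *any* error in the platoon ever reaches the standstill distance $d$ is then $O(d^{-2})$, uniformly in $N$.

## IV. Minimum Time Headway without Packet Storage

Consider the channel model of [1]. The radar always supplies the position and velocity of vehicle $i-1$. The vector $w_i(t)\in\{0,1\}^r$ indicates which V2V links are up, and an active link supplies the sender's current position, velocity and acceleration. The $w_i(\cdot)$ are stationary, independent and identically distributed, with one-time law $w$.

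Let $\kappa^*$ be the largest $k$ with $w_k=1$, and let $\kappa^*=1$ if $w=0$. Assume $\mathbb P(\kappa^*=1)>0$. The *farthest-heard law* is (3) with $\kappa=\kappa^*$, $A=0$ and $\chi=\mathbf 1_{\{w\ne0\}}$. Thus $p=\mathbb P(w=0)$. Define

$$h_{\min}=\frac{\tau(1+\sqrt p)}{\mathbb E\kappa^*}.\tag{16}$$

We compare this law with the class $\mathcal C$ of all laws

$$u_i=-K_vv_i-K_px_i+\sum_{k=1}^r\big(\alpha_ka_{i-k}+\beta_kv_{i-k}+K_p\lambda_kx_{i-k}\big).$$

Here $K_v$ and $K_p$ are constants. The coefficients $\alpha_k,\beta_k,\lambda_k$ are arbitrary real functions of $w$ that vanish when the corresponding signal is unavailable. Cruising at any speed must be an equilibrium in every link state, which means

$$\sum_k\lambda_k=1,\qquad\sum_k\beta_k=K_v-K_ph\sum_kk\lambda_k.$$

For a first-order lag $\tau'$ and constant link states, the transfer function from the $k^{th}$ predecessor is

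$$H_k=\frac{\alpha_ks^2+\beta_ks+K_p\lambda_k}{D},\qquad D=\tau's^3+s^2+K_vs+K_p.$$

The law *meets the mean-square criterion* if, for every $\tau'\in(0,\tau]$, the polynomial $D$ is Hurwitz and

$$\mathbb E\Big|\sum_kH_k(j\omega)\,\zeta_k\Big|^2\le1\quad\text{for all real }\omega\text{ and all }|\zeta_k|\le1.\tag{17}$$

Without randomness, (17) reads $\sum_k|H_k(j\omega)|\le1$. This is implied by the condition $\sum_k\|H_k\|_\infty\le1$ used in [1], [3].

**Theorem 2.** *In the setting above:*

*(a) If $h>h_{\min}$, the farthest-heard law with gains (10) meets the mean-square criterion. It is also string stable in mixed traffic, with constants independent of the burst statistics.*

*(b) If $h<h_{\min}$, no law in $\mathcal C$ meets the mean-square criterion.*

*(c) If $h<h_{\min}$ and the link states are constant in time, the farthest-heard law is not string stable for any gains that make $D$ Hurwitz for all $\tau'\in(0,\tau]$.*

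*Proof.* Part (a) follows from Theorem 1 and Lemma 1.

For (b), suppose that the criterion holds. Then $K_p>0$.

We first bound the effective lookup range. For $m\ge2$, let $\Lambda_m=\sum_{k\ge m}\lambda_k$. Apply (17) at $\omega=0$, with $\zeta_k=-1$ for $k\ge m$ and $\zeta_k=1$ otherwise. This gives $\mathbb E\Lambda_m^2\le\mathbb E\Lambda_m$. Since $\Lambda_m=0$ when $\kappa^*<m$, the Cauchy–Schwarz inequality yields

$$0\le\mathbb E\Lambda_m\le\mathbb P(\kappa^*\ge m).$$

Put $S=h\sum_kk\lambda_k=h\big(1+\sum_{m\ge2}\Lambda_m\big)$. Then $h\le\bar S\le h\,\mathbb E\kappa^*$. It therefore suffices to prove $\bar S\ge\tau(1+\sqrt p)$.

Put $\alpha=\sum_k\alpha_k$, $\bar\alpha=\mathbb E\alpha$ and $b=K_v-K_p\bar S$. With all $\zeta_k=1$, expanding (17) gives

$$(\tau'\omega^2-K_p\bar S)^2+(1-\mathbb E\alpha^2-2\tau'b)\,\omega^2+2K_p(b\bar S-1+\bar\alpha)\ge K_p^2\operatorname{Var}S.\tag{18}$$

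At $\omega^2=K_p\bar S/\tau'$, this implies

$$(1-\mathbb E\alpha^2)\,\bar S\ge2\tau'(1-\bar\alpha).\tag{19}$$

Letting $\tau'\to0$ shows that $\mathbb E\alpha^2\le1$. Now take $\tau'=\tau$. There are three cases.

- If $q=0$, then $\alpha=0$, and (19) gives $\bar S\ge2\tau$.
- Suppose $q>0$ and $\bar\alpha<1$. Then $\mathbb E\alpha^2<1$ by (19). Since $\alpha=0$ when $w=0$, we have $\bar\alpha^2\le q\,\mathbb E\alpha^2$. The identity
$$2(1-\bar\alpha)-(1+\sqrt p)\Big(1-\frac{\bar\alpha^2}{q}\Big)=\frac{(\bar\alpha-1+\sqrt p)^2}{1-\sqrt p}$$
then gives $2(1-\bar\alpha)\ge(1+\sqrt p)(1-\mathbb E\alpha^2)$. The claim follows from (19).
- If $\bar\alpha=1$, then $\alpha=1$ almost surely, so $p=0$. Inequality (18) gives $Y^2-2bY\ge0$ for all $Y=\tau\omega^2-K_p\bar S$ near zero, so $b=0$. The Hurwitz condition $K_v>\tau K_p$ now reads $\bar S>\tau$.

This proves (b).

For (c), the farthest-heard law has $\bar S=h\,\mathbb E\kappa^*<\tau(1+\sqrt p)$. So (18) fails for some $\tau'$ and $\omega$. By continuity, $\mathbb E|N_\sigma(s)/D(s)|^2>1$ at some $s$ with $\operatorname{Re}s>0$.

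Give all head vehicles the same smooth, compactly supported position deviation, with Laplace transform nonzero at $s$. Let $\mu_i$ be the mean square of the Laplace transform of $x_i$ at $s$. For constant link states,

$$\mu_i=\sum_k\mathbb E\big[\mathbf 1_{\{\kappa^*=k\}}|N_\sigma(s)/D(s)|^2\big]\,\mu_{i-k}.$$

The coefficients are nonnegative and sum to more than one, so $\mu_i$ grows exponentially. String stability and (8) would instead give $\mu_i=O(i^2)$. ∎

**Remark.** On a bounded time interval, on-off Gilbert links are constant with probability tending to one as their bursts lengthen. So below (16), the farthest-heard law admits no bound that is uniform in the burst length.

**Remark.** Adding a link cannot increase $p$ or decrease $\mathbb E\kappa^*$. Disabling a link therefore never lowers (16). The class $\mathcal C$ contains the lossy CACC law of [1]. It does not contain the CACC+ law of [1], whose feedback on the vehicle's own state switches.

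## V. Minimum Time Headway with Stored Packets

We now allow storage, latency and radar outages. Let $A_{i,k}(t)\in[0,\infty]$ be the age [17] of the newest record that vehicle $i$ holds on vehicle $i-k$, from any source.

**Assumption 2.** The age vectors $(A_{i,1},\dots,A_{i,r})$ are measurable stationary processes, independent and identically distributed over $i$, and independent of the motion. Their one-time law $(A_1,\dots,A_r)$ satisfies $\mathbb EA_1^4<\infty$. Every record contains the position, velocity and acceleration of the vehicle it describes, and nothing else.

A *causal controller* computes $u_i(t)$ from the vehicle's own past motion, its link history, its private randomness and the records received by time $t$. It may be nonlinear, time-varying and different on each vehicle.

The function

$$\varphi(h)=\mathbb E\max_{1\le k\le r}(kh-A_k)$$

is continuous, strictly increasing and unbounded, with $\varphi(0)\le0$. Let $h^*$ be the unique root of

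$$\varphi(h^*)=\tau.\tag{20}$$

**Theorem 3.** *Under Assumption 2:*

*(a) If $h>h^*$, law (3) is string stable in mixed traffic for a suitable selection and gains. One may select the record that maximizes $kh-A_{i,k}(t)$. If this rule has $\mathbb P(\kappa=1)=0$, select $k=1$ instead with a small probability.*

*(b) If $h<h^*$, no causal controller is string stable in mixed traffic.*

*Proof.* The rule in (a) has $p=0$ and $\bar S=\varphi(h)>\tau$. Its selected age is at most $A_1+(r-1)h$. The strict inequality survives if $k=1$ is selected on an independent stationary set of times of small probability. Theorem 1 then gives (a).

For (b), suppose that some controller is string stable in mixed traffic. Take the dead time $a_i(t)=u_i(t-\tau)$ and the dilution $\ell=r-1$.

Let the leader gain one unit of speed at a constant rate over a time $T$, and let the rest of the head move as ideal followers. Then $\mathcal E\le C/T$. Renumber the vehicles so that the last prescribed one is $0$ and the controlled ones are $r,2r,\dots$. Write $X_n=x_{nr}$.

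Without the maneuver, $\mathcal E=0$, so all deviations vanish almost surely. We compare the two runs with the same links and the same private randomness.

The $k^{th}$ predecessor of $X_n$ repeats the motion of $X_{n-1}$ with delay $(r-k)h$. Put

$$L_n(t)=\min_k\big(A_{nr,k}(t)+(r-k)h\big).$$

At time $t$, vehicle $X_n$ has no information on $X_{n-1}$ beyond time $t-L_n(t)$. So the two runs agree for $X_n$ up to time $t$ if they agree for $X_{n-1}$ up to time $t-\tau-L_n(t-\tau)$.

Starting from $t_n=t$, define $t_{m-1}=t_m-\tau-L_m(t_m-\tau)$. If $t_0<0$, then $X_n(t)=0$. The time $t_m$ depends only on the links of $X_{m+1},\dots,X_n$. By independence and stationarity, the increments $t_m-t_{m-1}$ are independent and identically distributed. Their mean is

$$rh+\delta,\qquad\delta=\tau-\varphi(h)>0.$$

Take $t=n(rh+\delta/2)$. The law of large numbers gives $\mathbb P(X_n(t)=0)\to1$.

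On the other hand, $x_0(u)\ge u-c_T$ for all $u$, with $c_T$ independent of $n$. For $N=nr$, this gives

$$\Pi^Nx_0(t)\ge t-Nh-c_T=n\delta/2-c_T.$$

By (8),

$$\liminf_{n\to\infty}\frac1N\sum_{i=1}^N\mathbb E\|e_i\|_\infty\ge\frac{\delta}{2r}.$$

String stability bounds the left side by $\sqrt{MC/T}$. This is a contradiction for large $T$. ∎

**Remark.** The optimal rule has a simple reading: one extra vehicle of lookup range is worth $h$ seconds of age. Radar outages enter (20) only through the ages. The lower bound uses dead time, and is not claimed for actuators known to be first-order lags.

**Remark.** A continuously available radar need not measure acceleration. In the spirit of [18], one may use the difference quotient of the measured velocity over a window $\eta$. This replaces $K_as^2$ in $N_\sigma$ by $K_as^2(1-e^{-\eta s})/(\eta s)$ for radar records. The effect is to increase $|N_\sigma(j\omega)|^2$ by at most $O(\eta)\,\omega^4$, which $c_1$ absorbs for small $\eta$. The rest of the proof is unchanged.

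## VI. Numerical Examples

We evaluate the formulas with the values used in [1], namely $\tau=0.37$ s and $\gamma=7/15$. For independent links with this reception rate, (16) gives:

| $r$ | $p$ | $\mathbb E\kappa^*$ | $h_{\min}$ (s) |
|---|---|---|---|
| 1 | 0.533 | 1 | 0.640 |
| 2 | 0.284 | 1.467 | 0.387 |
| 3 | 0.152 | 2.182 | 0.236 |
| 5 | 0.043 | 3.950 | 0.113 |

For $r=1$, the limit is $\tau(1+\sqrt{1-\gamma})$. It exceeds the value $0.538$ s obtained in [1] for the mean trajectory.

For $r=2$, the limit is $\tau(2-\gamma)/(1+\gamma)$. It is close to the approximation $0.371$ s in [1], and it holds for bursts of any length. At $h=0.45$ s, the gains $(K_a,K_v,K_p)=(0.56,1,0.02)$ satisfy (10).

Now let $r=2$, with storage and with $A_1=0$. Suppose the second link is up with probability $\mu$ and has exponential outages of mean $T_b$. Then (20) becomes

$$2h^*-(1-\mu)\,T_b\big(1-e^{-h^*/T_b}\big)=\tau.$$

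The root increases from $\tau/2$ for short bursts to $\tau/(1+\mu)$ for long ones. For $\mu=7/15$, it is $0.208$ s at $T_b=0.1$ s and $0.242$ s at $T_b=1$ s.

## VII. Conclusion

For linear vehicles and stationary losses that are independent between receivers, we gave a three-gain multiple-predecessor law with a length-independent bound on the mean-square peak spacing errors. The required headway depends only on the mean range, the mean age and the probability of missing acceleration data. It cannot be improved in the settings of Theorems 2 and 3.

We have not determined the optimum over all controllers in a platoon without ideal followers, or when vehicles may relay information. Our gains use a small $K_p$ near the limits, and we have not estimated $M$ numerically. Actuator saturation, measurement noise and losses shared by several receivers are outside the model.

## Appendix

### A. Proof of Lemma 2

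Take $m=1$, so that $x_i=0$ for $i\le0$. By induction, $y_i,x_i,v_i,a_i,u_i$ all have finite mean-square $L_2$ norms. Put

$$Y_i=\mathbb E\|y_i\|^2,\qquad W_i=\mathbb E\big(\|u_i\|^2+\|v_i\|^2\big),$$

$$J_{i,k}=\int\mathbb E\big[\mathbf 1_{\{\kappa=k\}}|N_\sigma(j\omega)|^2\big]\,\mathbb E|\hat x_i|^2\,d\omega.$$

By (11) and Parseval's identity, $Y_i=\sum_kJ_{i-k,k}$ for $i\ge2$, while $Y_1=\|f\|^2$. By (5) and (12), $\sum_kJ_{i,k}\le Y_i-\varepsilon W_i$. Hence

$$\sum_{i\le n}Y_i\le\|f\|^2+\sum_{i\le n}(Y_i-\varepsilon W_i),$$

which gives $\sum_iW_i\le\|f\|^2/\varepsilon$. Since $\|a_i\|\le\|u_i\|$, it remains only to bound $\sum_i\mathbb E\|x_i-x_{i-1}\|^2$.

Write $x_i(t)=x_{i-\kappa_i(t)}(t)+\eta_i(t)$. Then $\|\eta_1\|=\|x_1\|\le C\|f\|$. For $i\ge2$,

$$K_p\eta_i=-u_i-K_vv_i+K_a\chi\,a_{i-\kappa}(t-A)+(K_v-K_pS)\,v_{i-\kappa}(t-A)-K_p\int_0^Av_{i-\kappa}(t-\theta)\,d\theta.$$

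By (11), $\sum_i\mathbb E\|\eta_i\|^2\le C\|f\|^2$.

Fix $n$. For $0\le l\le r$, define

$$\delta_l=\sum_{i\le n}\mathbb E\|x_i-x_{i-l}\|^2,\qquad\delta^*=\max_l\delta_l<\infty,$$

and let $\pi_k=\mathbb P(\kappa=k)$. For $l\ge1$, the signal $x_{i-l}$ is independent of $\sigma_i$. So (11) gives, for any $\theta>0$,

$$\begin{aligned}\delta_l&\le(1+\theta)\sum_k\pi_k\delta_{|k-l|}+C_\theta\|f\|^2\\&\le(1+\theta)\big(\pi_1\delta_{l-1}+(1-\pi_1)\delta^*\big)+C_\theta\|f\|^2.\end{aligned}$$

Starting from $\delta_0=0$, induction yields

$$\delta_l\le(1+\theta)^l(1-\pi_1^l)\,\delta^*+C'_\theta\|f\|^2.$$

Since $\pi_1>0$, we can choose $\theta$ with $(1+\theta)^r(1-\pi_1^r)<1$. Then $\delta^*\le C\|f\|^2$, uniformly in $n$. ∎

### B. Proof of Lemma 3

In this proof, $\hat a_i$ and $\hat e_i$ denote the transforms of the mean signals. Taking expectations in (4) and (5) gives the exact deterministic equivalent

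$$\hat a_i=\sum_k\bar H_{i,k}\,\hat a_{i-k},\qquad\bar H_{i,k}=\frac{G_i}{\Delta_i}\,\mathbb E\big[\mathbf 1_{\{\kappa=k\}}e^{-j\omega A}N_\sigma\big].$$

We have $|\Delta_i|\le C(1+\omega^2)$. Since $|G_i|\ge1-\tau|\omega|$, we also have $\omega^2+|G_i|^2\ge c(1+\omega^2)$. The Cauchy–Schwarz inequality and (12) therefore give

$$\sum_k|\bar H_{i,k}|\le1-\nu,\qquad\nu=\frac{c\,\omega^2}{1+\omega^2}.$$

Consequently $|\hat a_i|\le(1-\nu)^{\lceil i/r\rceil}\max_{l\in\text{head}}|\hat a_l|$. Summing squares over $i$ costs a factor of at most $r/\nu$, and $|\hat a_l|^2/\omega^2=|\hat v_l|^2$. This proves both claims for the accelerations.

For the errors, fix a small $\omega_0>0$. When $|\omega|\ge\omega_0$, the relation $s^2e_i=(1+hs)a_i-a_{i-1}$ gives $|\hat e_i|\le C(|\hat a_i|+|\hat a_{i-1}|)$.

When $|\omega|\le\omega_0$, equations (6), (13) and (14) give

$$\hat e_i=-\sum_{l=1}^{r-1}\big(\mathbb P(\kappa>l)+O(|\omega|)\big)\hat e_{i-l}+O\Big(\max_{1\le k\le r}|\hat a_{i-k}|\Big),$$

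uniformly in $i$ and in the actuators. At $\omega=0$, the polynomial associated with this recursion is

$$1+\sum_{l=1}^{r-1}\mathbb P(\kappa>l)\,\zeta^l=\frac{1-\mathbb E\zeta^\kappa}{1-\zeta}.$$

It equals $\mathbb E\kappa$ at $\zeta=1$. It has no zero elsewhere in $|\zeta|\le1$, because $\mathbb P(\kappa=1)>0$.

The companion matrix is therefore a strict contraction in some norm. For small $\omega_0$, the perturbed matrices are uniform contractions in that same norm. The supremum of $|\hat e_i|$ and the sum of $|\hat e_i|^2$ are then bounded by constant multiples of the corresponding quantities for the accelerations and the head errors. This proves both claims. ∎
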